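# Asymptotic Analysis of Gradient Descent Algorithms in Singular Statistical Models: Learning, Overfitting and the Noise Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies gradient descent and multi-pass stochastic gradient descent when the population risk is real analytic and its set of minimizers has arbitrary singularities, as in over-parametrized neural networks. Let $n$, $\delta$, $m$ and $t$ denote the sample size, learning rate, batch size and training time. We impose the usual variance condition of singular learning theory and no condition on the Hessian. If the population gradient flow converges to a minimizer, the excess risk is
$$O_P\big(t^{-1/(1-2\alpha)}+1/n+\delta/m\big)$$
for an exponent $\alpha>0$ determined by the singularities, and the algorithm follows the population flow for all times $o(\min\{n,m/\delta\})$. Outside a set of times of total length $O_P(n^{1-2\alpha})$, gradient descent can only overfit: each decrease of the training loss raises the risk by the same amount, to first order. Along the regular part of the set of minimizers we identify the limit on the longer time scale $\min\{n,m/\delta\}$. It is a flow in a random potential, governed by the single number $n\delta/m$. In an explicit model, raising this number lowers the limiting risk by a factor equal to the input dimension.

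**Key words**: Gradient flow; joint computational and statistical asymptotic analysis; mini-batch; non-identifiable model; overfitting; resolution of singularities.

**Running title**: Gradient Descent in Singular Models

## 1 Introduction

### 1.1 Background and Motivation

The accuracy of a model fitted by an iterative algorithm depends on the running time as well as on the amount of data. Wang (2017) proposed to treat both in one asymptotic theory. For strongly convex risks, that paper proves central limit theorems for the deviation of gradient algorithms from the population gradient flow. It also gives conditions under which the limits $n\to\infty$ and $t\to\infty$ commute. Near a nondegenerate minimum, stochastic gradient descent adds $(\delta/4m)\operatorname{tr}\sigma^2$ to the risk, where $\sigma^2$ is the gradient covariance. From such formulas Wang argued that the learning rate, batch size, gradient covariance and Hessian influence which minimum is found (see also Jastrzębski et al. (2017)). Li and Giessing (2026) have since proved a central limit theorem for gradient flows that is uniform in time.

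The long-time results of Wang (2017) need an invertible Hessian, and the models that motivate them rarely have one. A network with more units than it needs represents the truth on a whole analytic set. That set may have crossings and cusps, and the risk may vanish along it to any order. Such models are called singular. Their Bayes and maximum likelihood estimators are covered by the theory of Watanabe (2009), which does not describe the output of an algorithm.

We address three questions for singular models. How soon do gradient algorithms reach statistical accuracy? What happens if they keep running? How does mini-batch noise change the outcome?

### 1.2 Contributions

We answer these questions by a joint analysis in $(n,\delta,m,t)$, with no relation imposed among $n$, $\delta$ and $m$. Mini-batches are drawn from the sample, which is reused throughout.

Several lines of work are close to ours. Dwivedi et al. (2020) and Ho et al. (2020) obtained computational and statistical rates in particular singular models, and under assumed growth and perturbation bounds around a target point. Davies (1977), Fukumizu (2003) and Amari et al. (2006) showed that likelihood maximization in non-identifiable models is governed by extremes of Gaussian fields. Using dynamical mean-field theory, Montanari and Urbani (2025) found that learning and overfitting occur on separate time scales in large two-layer networks.

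For a fixed objective, the noise-induced drift along a smooth manifold of minimizers was derived by Blanc et al. (2020) and Li et al. (2022), the latter building on Katzenberger (1991). Damian et al. (2021) showed, without a manifold assumption, that injected label noise leads to stationary points of a regularized training loss. Zhang et al. (2026) obtained scaling limits at flat minima. Fatkhullin et al. (2022) gave rates under a Łojasiewicz inequality. These results do not describe the interaction between algorithmic noise and sampling error. Smith and Le (2018) proposed, on heuristic and experimental grounds, that generalization is controlled by the noise scale $n\delta/m$.

Our main results are the following.

- For arbitrary analytic singularities, gradient descent reaches excess risk $O_P(1/n)$ in a time sublinear in $n$. It follows the population flow for all times $o(n)$. See Section 3.2.
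- In the same generality, further optimization only overfits. See Section 3.3.
- In the same generality, mini-batch noise adds $O_P(\delta/m)$ to the risk. This is the order found in regular models, and it is smaller by a power than the bound given by the Łojasiewicz inequality. See Section 4.1.
- On the regular part of the set of minimizers we find the limit law on the slow time scale. It shows that the orders above are sharp and that $n\delta/m$ is the governing parameter. See Sections 4.2 and 4.3.

The dimension is fixed throughout, and convergence of the population flow is assumed. We do not identify the slow limit at singular points of the set of minimizers.

### 1.3 Organization

Section 2 states the conditions. Sections 3 and 4 treat gradient descent and stochastic gradient descent. Section 5 works out an example. The proofs are in the appendix.

The proofs rest on three facts. Resolution of singularities gives an approximate Euler identity for the empirical risk. The variance condition bounds the gradient covariance by the Hessian, even near singular points. Finally, the square root of the shifted empirical risk is weakly convex.

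We borrow the normal form of the empirical risk from Watanabe (2009). The splitting of the iterates into a gradient descent path, a linear noise term and a remainder follows Damian et al. (2021). We also use the evolution variational inequality (Ambrosio et al. (2008)), Łojasiewicz's length argument (see Absil et al. (2005)), and perturbed test functions (Kushner and Yin (2003)).

## 2 Gradient flows for singular models

Let $\Theta\subset\mathbb R^p$ be open and connected, let $U$ have distribution $Q$, and let $g(\theta)=E[\ell(\theta;U)]$ for a measurable loss $\ell$. The population gradient flow is
$$\dot X(t)=-\nabla g(X(t)),\qquad X(0)=x_0 .$$

**A0.** The flow stays in $\Theta$ and converges to a point $\check\theta\in\Theta$.

Subtracting $\ell(\check\theta;u)$ from the loss changes no algorithm, so we assume $\ell(\check\theta;u)=0$. Then $g$ is the excess risk.

**A1.** The loss is infinitely differentiable in $\theta$. For every compact $K\subset\Theta$ and every $j\ge0$, $\sup_K|\nabla^j\ell(\cdot;U)|$ has a finite second moment. Moreover $E\exp\{c\sup_K|\nabla\ell(\cdot;U)|\}<\infty$ for some $c=c(K)>0$.

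**A2.** The function $g$ is real analytic and not constant. For every compact $K\subset\Theta$ there is $C_K$ such that
$$E[\ell(\theta;U)^2]\le C_K\,g(\theta),\qquad\theta\in K .$$

Thus $g\ge0$, and the set of minimizers is $W=\{g=0\}$. The inequality in A2 is the condition of relatively finite variance (Watanabe (2018)).

Conditions A1 and A2 hold for networks of any width and depth with analytic activations and bounded inputs, provided the truth is realizable. This includes least squares with independent centered sub-exponential errors, and classification with the cross-entropy loss. Since $\Theta$ may be a thin neighborhood of the closure of the trajectory, local minimizers at which A2 holds are also covered.

Fix a compact $K\subset\Theta$ whose interior contains the trajectory and $\check\theta$. For either algorithm below, $T_K$ denotes the first time it leaves $K$. All limits are taken as $n\to\infty$ with $\delta=\delta_n\to0$ at an arbitrary rate.

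## 3 Gradient descent for stochastic optimization

### 3.1 The algorithm

Given independent observations $U_1,\dots,U_n$ from $Q$, the excess training loss is $\mathcal L^n(\theta)=n^{-1}\sum_i\ell(\theta;U_i)$. It may be negative. Gradient descent is
$$x^n_{k+1}=x^n_k-\delta\nabla\mathcal L^n(x^n_k),\qquad x^n_0=x_0,\qquad x^n(t)=x^n_{\lfloor t/\delta\rfloor}.$$

### 3.2 Asymptotic theory

**Theorem 3.1.** *Under A0–A2 there is $\alpha\in(0,1/4]$, depending only on $g$ and $K$, such that the following hold.*

*(i)*
$$\sup_{t<T_K}\frac{g(x^n(t))}{(1+t)^{-1/(1-2\alpha)}+1/n}=O_P(1).$$

*(ii) If $t_n=o(n)$, then $\sup_{t\le t_n}|x^n(t)-X(t)|\to0$ in probability. In particular $P(T_K>t_n)\to1$.*

*(iii) If $g>0$ on the boundary of $K$, then $P(T_K=\infty)\to1$.*

**Remark 3.1.** The parametric rate $1/n$ is reached by time $n^{1-2\alpha}$, however degenerate the minimum is. The exponent is read off a resolution of the singularities of $g$, and we do not claim that it is always the best one. For $g=\theta^{2k}$ with $k\ge2$ it is $\alpha=1/(2k)$, which gives the exact decay $t^{-k/(k-1)}$ of the population flow.

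### 3.3 Computational progress and statistical error

The next theorem describes what the remaining iterations achieve.

**Theorem 3.2.** *Assume A0–A2 and fix $\epsilon>0$. The set*
$$E_n=\big\{t<T_K:\ |g(x^n(t))+\mathcal L^n(x^n(t))|>\epsilon/n\big\}$$
*has Lebesgue measure $O_P(n^{1-2\alpha})$. With probability tending to one,*
$$g(x^n(t))\ge g(x^n(s))-2\epsilon/n\qquad\text{for all } s<t<T_K \text{ outside } E_n .$$
*When $T_K=\infty$, the last inequality also holds with $x^n(t)$ replaced by any limit point of the iterates.*

**Remark 3.2.** Outside $E_n$ the excess risk is the negative of the excess training loss, up to $\epsilon/n$. Running to convergence is therefore, to first order, the worst choice among all stopping times outside $E_n$. This holds sample by sample. Watanabe (2009) proved the corresponding symmetry for the global maximum likelihood estimator. Theorem 3.2 establishes it along the trajectory, whichever critical point is approached.

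## 4 Stochastic gradient descent for stochastic optimization

### 4.1 Stochastic gradient descent

Let the indices $I_{ki}$ be independent and uniform on $\{1,\dots,n\}$, and define
$$x^m_{k+1}=x^m_k-\frac{\delta}{m}\sum_{i=1}^m\nabla\ell(x^m_k;U_{I_{ki}}),\qquad x^m_0=x_0,\qquad x^m(t)=x^m_{\lfloor t/\delta\rfloor}.$$
The batch size $m=m_n\ge1$ is arbitrary, and $m=\infty$ stands for gradient descent. Put
$$\kappa=\frac1n+\frac{\delta}{m}.$$

**Theorem 4.1.** *Assume A0–A2, let $\alpha$ be as in Theorem 3.1, and fix $D>0$.*

*(i) For every sequence $t_n\le\kappa^{-D}$,*
$$g(x^m(t_n))\,1\{t_n<T_K\}=O_P\Big((1+t_n)^{-1/(1-2\alpha)}+\frac1n+\frac\delta m\Big).$$

*(ii) If $t_n=o(1/\kappa)$, then $\sup_{t\le t_n}|x^m(t)-X(t)|\to0$ in probability.*

*(iii) If $g>0$ on the boundary of $K$, then $P(T_K>\kappa^{-D})\to1$.*

**Remark 4.1.** The usual analysis combines the descent lemma with $|\nabla g|\ge cg^{1-\alpha}$. It gives the noise term $(\delta/m)^{1/(2-2\alpha)}$, and a cost of $\epsilon^{-(3-4\alpha)}$ gradient evaluations for accuracy $\epsilon$. Variance reduction improves this cost to $\epsilon^{-(2-2\alpha)}$ (Fatkhullin et al. (2022)). Taking $\delta/m=\epsilon\ge1/n$ and $t=\epsilon^{-(1-2\alpha)}$ in Theorem 4.1 gives the improved cost for the plain algorithm, with accuracy measured by the population risk.

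### 4.2 Joint computational and statistical asymptotic analysis on the slow time scale

Write $H=\nabla^2g$ and $\sigma^2(\theta)=\operatorname{Var}[\nabla\ell(\theta;U)]$. Call a point of $W$ *regular* if, near it, $W$ is a smooth manifold whose tangent spaces are the kernels of $H$.

**A3.** The point $\check\theta$ is regular.

For example, consider a two-layer network in which some units reproduce the truth and the others have output weight zero. Such a point is regular if the derivatives of the network with respect to all parameters, except the input weights of the idle units, are linearly independent in $L^2(Q)$.

Let $M$ be the connected component of the regular points that contains $\check\theta$. Let $P(\theta)$ be the orthogonal projector onto its tangent space, $\nabla_M$ the gradient along $M$, and $\Pi$ the nearest point projection onto $M$. Let $Z$ be the centered smooth Gaussian field with covariance $\operatorname{Cov}[\nabla\ell(\theta;U),\nabla\ell(\vartheta;U)]$. On $M$ define $\chi$ and $\Gamma$ by
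$$\chi=Z'H^+Z,\qquad H\Gamma+\Gamma H=\sigma^2,\quad P\Gamma=\Gamma P=0,$$
where $H^+$ is the pseudoinverse.

Suppose that
$$n\delta/m\to\tau\in[0,\infty],\qquad a=\frac1{1+\tau},\qquad b=1-a .$$
Consider the random differential equation on $M$
$$\dot Y=\frac a2\,\nabla_M\chi(Y)-\frac b2\,P(Y)\nabla^3g(Y)[\Gamma(Y)],\qquad Y(0)=\check\theta,\tag{4.1}$$
where $\nabla^3g[\Gamma]$ has components $\sum_{j,k}\partial_{ijk}g\,\Gamma_{jk}$. Let $\Omega_S$ be the event that the solution exists in $M$ on $[0,S]$.

Finally, let $\hat x(t)$ be the result of running gradient descent from $x^m(t)$ for a further time $\log^2n$. This short last stage removes the mini-batch fluctuation.

**Theorem 4.2.** *Under A0–A3, the iterates and $Z$ can be realized on one probability space so that, for every $S>0$, the following hold on $\Omega_S$.*

*(i) In probability,*
$$\sup_{t\le S/\kappa}\big|x^m(t)-X(t)-\{Y(\kappa t)-\check\theta\}\big|\to0 .$$

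*(ii) If $\kappa t_n\to s\in(0,S)$, then, jointly with $Z$,*
$$\kappa^{-1/2}\{x^m(t_n)-\Pi(x^m(t_n))\}\ \Rightarrow\ -\sqrt a\,(H^+Z)(Y(s))+\sqrt b\,\Gamma(Y(s))^{1/2}\xi,$$
*where $\xi$ is a standard normal vector independent of $Z$.*

*(iii) For the same $t_n$, in probability,*
$$2n\,g(\hat x(t_n))\to\chi(Y(s)),\qquad 2n\,\mathcal L^n(\hat x(t_n))\to-\chi(Y(s)).$$

**Remark 4.2.** The second term of (4.1) is the drift found by Li et al. (2022) for a fixed objective. The first term comes from the sample. The two compete exactly when $\delta/m$ is of order $1/n$. By (ii), the limits of $g(x^m(t_n))/\kappa$ and $\mathcal L^n(x^m(t_n))/\kappa$ have conditional means, given $Z$,
$$\frac a2\chi+\frac b4\operatorname{tr}\sigma^2\qquad\text{and}\qquad-\frac a2\chi+\frac b4\operatorname{tr}\sigma^2,\tag{4.2}$$
evaluated at $Y(s)$. So Wang's trace term persists, but it is evaluated at a moving point that depends on the data.

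### 4.3 Selection of minimizers in likelihood models

For a correctly specified likelihood, $\sigma^2=H$ on $M$. Let $r$ be the rank of $H$ on $M$. For finite $\tau$ put $Y_\tau(s)=Y((1+\tau)s)$, which describes the algorithm at time $t=sn$.

**Corollary 4.1.** *Assume A0–A3, $\sigma^2=H$ on $M$, and $\tau<\infty$. Then*
$$\dot Y_\tau=-\nabla_M\Big\{\frac\tau4\operatorname{tr}H-\frac12\chi\Big\}(Y_\tau),\tag{4.3}$$
*and $2n\,g(\hat x(sn))\to\chi(Y_\tau(s))$ for $s>0$ within the lifetime of $Y_\tau$.*

*(a) For $\tau=0$, the process $\chi(Y_0(s))$ starts with the $\chi^2_r$ distribution and is nondecreasing. It is almost surely strictly increasing if, for some tangent vector $e$, a component of $\nabla^2\ell(\check\theta;\cdot)e$ lies outside the span in $L^2(Q)$ of the scores $\partial_i\ell(\check\theta;\cdot)$.*

*(b) Suppose that the flow of $-\nabla_M\operatorname{tr}H$ from $\check\theta$ converges to a nondegenerate local minimum $\theta_\flat$ of $\operatorname{tr}H$ on $M$. Then almost surely, for every $s_0>0$,*
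$$\sup_{s\ge s_0}|\chi(Y_\tau(s))-\chi(\theta_\flat)|\to0\quad\text{as }\tau\to\infty,$$
*and $\chi(\theta_\flat)$ has the $\chi^2_r$ distribution.*

**Remark 4.3.** By (4.2) and (4.3), the algorithm descends its own mean training loss. Gradient descent uses the freedom along $M$ to turn the scores toward the sampling noise. Mini-batch noise pulls the parameter toward a flat point, whose location does not depend on the sample. In case (b) this independence from the sample is what prevents overfitting. Without a stable flat point in $M$, we make no claim that the noise helps.

## 5 An example

Consider a weight-normalized linear unit fitted to pure noise. Let $U=(U_1,U_2)$, with independent $U_1\sim N(0,1)$ and $U_2\sim N(0,\Sigma)$ in $\mathbb R^d$, $d\ge2$. Assume that $\Sigma$ is positive definite and that its smallest eigenvalue is simple, with unit eigenvector $e$. For $\theta=(\gamma,w)$ and $\beta=w/|w|$, put
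$$\ell(\theta;U)=\tfrac12(U_1-\gamma\beta'U_2)^2-\tfrac12U_1^2,\qquad g(\theta)=\tfrac12\gamma^2\beta'\Sigma\beta .$$
Start from $|w|=1$ and $e'w\ne0$.

Along the population flow $|w|$ is constant, $\gamma$ decays exponentially, $w$ converges, and $|e'w|$ does not decrease. Conditions A0–A3 hold with $M=\{\gamma=0\}$, $r=1$ and $\sigma^2=H$. Moreover
$$\chi=\frac{(\beta'\zeta)^2}{\beta'\Sigma\beta},\quad\zeta\sim N(0,\Sigma),\qquad\operatorname{tr}H=\beta'\Sigma\beta .$$
The flow (4.3) stays on the unit sphere, so it exists for all $s$.

The critical points of $\chi$ are its zeros and the two unit vectors proportional to $\Sigma^{-1}\zeta$. Hence $\chi(Y_0(s))$ increases almost surely to $\zeta'\Sigma^{-1}\zeta$. The flow of $-\nabla_M\operatorname{tr}H$ converges to $\pm e$, and the proof of Corollary 4.1(b) applies on the sphere. Letting $n\to\infty$ first gives the following limits.

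| Algorithm, run for time $sn$ | Second limit | Law of $2n\,g(\hat x(sn))$ |
|---|---|---|
| Gradient descent | $s\to0$ | $\chi^2_1$ |
| Gradient descent | $s\to\infty$ | $\chi^2_d$ |
| Stochastic gradient descent | $\tau\to\infty$, uniformly in $s\ge s_0$ | $\chi^2_1$ |

At times of order $n$, gradient descent is at a random distance of order one from the population flow. Thus the horizon in Theorem 3.1(ii) cannot be extended, and a time-uniform central limit theorem around $X(t)$ is false for this model.

## 6 Appendix: Proofs

Write $L=\mathcal L^n$, $\ell_i=\ell(\cdot;U_i)$, $\eta=\delta/m$ and $\mathbb G_n=\sqrt n(L-g)$, and drop the superscripts on the iterates. Positive constants $c$ and $C$ do not depend on $(n,\delta,m)$. Inequalities are asserted for large $n$. Auxiliary notation is local to each proof.

By A1, $\ell(\cdot;U)$ is a square integrable element of every Sobolev space on a ball whose closure lies in $\Theta$. The Hilbert space central limit theorem and Sobolev embedding give $\mathbb G_n\Rightarrow\mathbb G$ in $C^\infty(\Theta)$, with $\nabla\mathbb G=Z$. By A2 and continuity, almost surely every $\ell_i$ vanishes on $W$.

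### 6.1 The empirical risk near a singular set

We use the theorem of Hironaka (1964) in the form stated by Atiyah (1970). Let $g$ be analytic and not identically zero near $\theta_0$. Then there are a neighborhood $O$ of $\theta_0$, a $p$-dimensional analytic manifold $\tilde O$, and a proper analytic map $\pi:\tilde O\to O$ with two properties:

- $\pi$ is an isomorphism over $\{g\neq0\}$.
- In suitable local coordinates centered at any point of $\tilde O$, $g\circ\pi$ is a monomial times a nonvanishing analytic function.

**Lemma 6.1.** *For compact $K'\subset\Theta$ there are $\alpha\in(0,1/4]$, $g_0\in(0,1]$ and $\Lambda_n=O_P(1)$ such that on $K'$*
$$|L-g|\le\Lambda_n\sqrt{g/n},\qquad \frac1n\sum_i\ell_i^2\le\Lambda_n\,g,\tag{6.1}$$
*and on $K'\cap\{g\le g_0\}$*
$$|g+L|\le\Lambda_n\,g^{\alpha}\big(|\nabla L|+\sqrt{g/n}\big).\tag{6.2}$$

*Proof.* Apply resolution at each point of $W\cap K'$. Since $g\ge0$, the monomials have even exponents, and the nonvanishing factor can be absorbed into one coordinate. By properness and compactness, for some $g_0$ the set $K'\cap\{0<g\le g_0\}$ is covered by the images of finitely many closed coordinate cubes. On each cube $g(\pi(z))=z^{2\nu}$ for a multi-index $\nu\ne0$. Both claims are trivial where $g=0$, and (6.1) follows from A1 where $g>g_0$. So we work on one cube.

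The map $F(z)=\ell(\pi(z);\cdot)$ is smooth into $L^2(Q)$, and $\|F(z)\|_2\le C|z^\nu|$ by A2. Hence $\partial_j^lF=0$ on $\{z_j=0\}$ for $l<\nu_j$. By continuity this holds at all such points simultaneously for almost every $U$. Taylor's formula with integral remainder, applied in each coordinate, gives
$$\ell(\pi(z);U)=z^\nu h(z;U).$$
Each derivative of $h$ has a square integrable supremum, and $Eh(z;U)=z^\nu$. Therefore
$$L(\pi(z))=z^{2\nu}+n^{-1/2}z^\nu\xi_n(z),\qquad \xi_n(z)=n^{-1/2}\sum_i\{h(z;U_i)-z^\nu\}.$$
Sobolev embedding gives $\|\xi_n\|_{C^1}=O_P(1)$. Since $|z^\nu|=\sqrt g$, (6.1) follows.

Among the indices with $\nu_j>0$, choose $j$ minimizing $|z_j|$. Then $|z_j|\le g^{1/(2|\nu|)}$, and
$$\frac{z_j}{\nu_j}\,\partial_j(L\circ\pi)=g+L+n^{-1/2}z^\nu\,\frac{z_j}{\nu_j}\,\partial_j\xi_n .$$
The left side is at most $C|z_j||\nabla L|$ in absolute value. This proves (6.2), with $\alpha$ the minimum of $1/4$ and the numbers $1/(2|\nu|)$. ∎

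Part (c) of the next lemma also follows from the sum of squares decomposition of Fefferman and Phong (1978). We give a direct proof.

**Lemma 6.2.** *Let $\phi\ge0$ be a smooth function on $\mathbb R^p$ with bounded derivatives of orders two to four, and let $\rho=\sqrt\phi$. With constants depending only on these bounds, $\rho$ is Lipschitz, and*

*(a) $\nabla^2\phi\succeq-C\rho I$;*

*(b) $\langle\nabla\phi(x+w)-\nabla\phi(x),w\rangle\ge\frac12w'\nabla^2\phi(x)w-C\{\rho(x)+|w|^2\}|w|^2$;*

*(c) if $\phi>0$, then $\nabla^2\rho\succeq-CI$.*

*Proof.* The Lipschitz bound follows from $|\nabla\phi|^2\le2\|\nabla^2\phi\|_\infty\phi$. Restrict $\phi$ to a line, and let $\rho^2,\phi_1,\phi_2,\phi_3$ be its value and derivatives at the origin. For all real $t$,
$$0\le\rho^2+\phi_1t+\phi_2t^2/2+\phi_3t^3/6+Ct^4.\tag{6.3}$$
Averaging over $\pm t$ with $t^2=\rho$ gives (a).

The odd part of (6.3) is bounded in absolute value by its even part. Eliminating $\phi_1$ between $t$ and $2t$ gives $|\phi_3|t^3\le C(\rho^2+|\phi_2|t^2+t^4)$ for $t>0$. Taking $t^2=|\phi_2|+\rho$ yields
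$$|\phi_3|\le C(|\phi_2|+\rho)^{1/2}.\tag{6.4}$$
In both choices of $t$, a zero value is understood as a limit.

Thus $|\phi_3|t\le|\phi_2|+\rho+Ct^2$. Together with $|\phi_2|\le\phi_2+C\rho$ and the Taylor expansion of $\phi'$, this gives (b).

Part (c) asserts that $\phi_1^2\le2\rho^2\phi_2+C\rho^3$. By (a) we may assume $\phi_1^2>\max\{\rho^3,2\rho^2\phi_2\}$. Then (6.4) gives $|\phi_3|\le C|\phi_1|/\rho$. Put $t=-2\rho^2/\phi_1$ in (6.3) and multiply by $\phi_1^2/\rho^2$. We get
$$\phi_1^2\le2\rho^2\phi_2+C\rho^3+C\rho^6/\phi_1^2,$$
and the last term is at most $C\rho^3$. ∎

**Localization.** Take a smooth cutoff $\psi$ with values in $[0,1]$, equal to one near $K$, with compact support $K'\subset\Theta$. Apply Lemma 6.1 to $K'$. Then replace $\ell$ by $\psi\ell+1-\psi$, which is defined on all of $\mathbb R^p$.

This does not change the algorithms before $T_K$, and (6.1) now holds on $\mathbb R^p$ with a larger $\Lambda_n$. The new gradient still has an envelope with an exponential moment, because $\ell(\check\theta;\cdot)=0$ and $\Theta$ is connected.

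Fix a large constant $\Lambda$. We condition on a sample for which the following are at most $\Lambda$: the variable $\Lambda_n$, the norm $\|\mathbb G_n\|_{C^5}$, the empirical second moments of the envelopes of $\nabla^j\ell$ for $j\le5$, and the empirical exponential moment of the gradient envelope. Such samples have probability arbitrarily close to one when $\Lambda$ is large. From now on constants may depend on $\Lambda$, and expectations refer to the mini-batches.

By (6.1) we can choose $C_*$ so that
$$R=(L+C_*\kappa)^{1/2}\qquad\text{satisfies}\qquad g/2+\kappa\le R^2\le C(g+\kappa).$$
By Lemma 6.2, $R$ is Lipschitz, $\nabla^2L\succeq-CRI$, and $\nabla^2R\succeq-\lambda I$ for a constant $\lambda>0$.

By (6.1) and (6.2), $|\nabla L|\ge cg^{1-\alpha}$ near $K$ when $C/n\le g\le g_0$. So there are constants $B$ and $r_0$ such that
$$|\nabla R|\ge cR^{1-2\alpha}\quad\text{near $K$, whenever } B\sqrt\kappa\le R\le r_0 .\tag{6.5}$$

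Next apply Lemma 6.2(a) to the function $CR^2-n^{-1}\sum_i\ell_i^2$, which is nonnegative by (6.1). The Cauchy–Schwarz inequality gives $|n^{-1}\sum_i\ell_i\nabla^2\ell_i|\le CR$. Hence
$$S_n:=\frac1n\sum_i\nabla\ell_i\nabla\ell_i'\preceq C_1(\nabla^2L+C_2RI).\tag{6.6}$$

Write the stochastic algorithm as $x_{k+1}=x_k-\delta\nabla L(x_k)-\delta\zeta_k$. Given the past, $\zeta_k$ is the average of $m$ independent centered vectors. Each has covariance at most $S_n(x_k)$ and a bounded exponential moment. For $m=\infty$ we have $\zeta_k=0$.

### 6.2 Proofs of Theorems 3.1 and 4.1

Let $\bar x_k$ denote gradient descent started at a point $x$, and put $R_k=R(\bar x_k)$.

**Lemma 6.3.** *Fix $h>0$, and let $N$ satisfy $\sum_{k<N}\delta R_k\le h$. Start stochastic gradient descent at the same point $x$. Then for every $q$, uniformly in $x$ and $N$,*
$$P\Big(\max_{k\le N}|x_k-\bar x_k|>\kappa^{(1-\alpha)/2}\Big)\le C_{q,h}\kappa^q,\qquad E\min\{|x_N-\bar x_N|^2,1\}\le C_h\kappa .$$

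*Proof.* Assume $m<\infty$. Since $R\ge\sqrt\kappa$, we have $T:=N\delta\le h/\sqrt\kappa$. With $H_k=\nabla^2L(\bar x_k)$, define
$$v_0=0,\qquad v_{k+1}=(I-\delta H_k)v_k-\delta\zeta_k1\{k<k_*\},\qquad w_k=x_k-\bar x_k-v_k,$$
where $k_*$ is the first index with $\max\{|v_k|,|w_k|\}>\kappa^{1/4}$.

We have $S_n(x_k)\preceq2S_n(\bar x_k)+C|x_k-\bar x_k|^2I$. So (6.6) gives, for $k<k_*$,
$$S_n(x_k)\preceq C\tilde H_k,\qquad\text{where }\tilde H_k=H_k+C_0R_kI\succeq0$$
and $C_0$ is a large constant.

*The linear term.* Fix $k\le N$ and a unit vector $f_k$. Define $f_j=(I-\delta H_j)f_{j+1}$ for $j<k$. Checking eigenvalues shows that
$$(I-\delta H_j)^2\preceq(1+C\delta R_j)I-\delta\tilde H_j .$$
It follows that $|f_j|\le C$ and, by telescoping, that $\sum_{j<k}\delta f_{j+1}'\tilde H_jf_{j+1}\le C$. Also
$$f_k'v_k=-\sum_{j<k}\delta f_{j+1}'\zeta_j1\{j<k_*\}.$$
A centered variable $V$ satisfies $Ee^V\le1+EV^2+E|V|^3e^{|V|}$. Apply this conditionally to each of the $m$ draws in each step. For $\mu>0$ with $\mu\eta$ small, we obtain
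$$\log E\exp(\mu f_k'v_k)\le C\mu^2\eta+C\mu^3\eta^2T .$$
Take $\mu$ to be a constant multiple of $\kappa^{-1/2}$ and apply this to the coordinate directions with both signs. For every fixed $A>0$,
$$\max_{k\le N}E\exp(A|v_k|/\sqrt\kappa)\le C_A .\tag{6.7}$$

On a time interval of unit length, Gronwall's inequality bounds $|v_k|$ by a constant times the sum of its initial value and the largest partial sum of the noise. By Burkholder's inequality the latter has $L^q$ norm $O(\sqrt\eta)$. Summing over such intervals gives
$$E\max_{k\le N}|v_k|^q\le C(1+T)\kappa^{q/2}.\tag{6.8}$$

*The remainder.* Let $G=\nabla L(z+w)-\nabla L(z)$. Then
$$|G|^2\le2|\nabla^2L(z)w|^2+C|w|^4\le C\,w'\nabla^2L(z)w+C'\{R(z)+|w|^2\}|w|^2 .$$
Together with Lemma 6.2(a) and (b), this gives
$$|w-\delta G|\le\big[1+C\delta\{R(z)+|w|^2\}\big]|w| .$$
Use this with $z=\bar x_k+v_k$ and $w=w_k$. For $k<k_*$ we have $|w_k|^2\le R_k$, and therefore
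$$|w_{k+1}|\le\{1+C\delta(R_k+|v_k|)\}|w_k|+C\delta|v_k|^2 .$$
Thus, for $k\le\min\{k_*,N\}$,
$$|w_k|\le\Xi:=C\Big(\sum_{j<N}\delta|v_j|^2\Big)\exp\Big(C\sum_{j<N}\delta|v_j|\Big).$$
By (6.7) and Jensen's inequality, the exponential factor has bounded moments of each order. The first factor has $L^q$ norm at most $CT\kappa\le C\sqrt\kappa$. So $\|\Xi\|_q\le C\sqrt\kappa$ for every $q$.

By (6.8) and Markov's inequality, $\max_{k\le N}|v_k|+\Xi\le\kappa^{(1-\alpha)/2}$ outside an event whose probability is smaller than any power of $\kappa$. Off that event $k_*>N$, and both claims follow. ∎

Put $h_k=2\delta R_k$, and let $N=N(x)$ be the first index with $\sum_{k<N}h_k\ge1$. We call $\bar x_0,\dots,\bar x_N$ the *block* started at $x$. Let $\beta=2-4\alpha\in[1,2)$.

**Lemma 6.4.** *A block has length at most $2\sqrt{R(x)}$, and its duration satisfies*
$$\frac1{2R(x)}\le N\delta\le\frac1{R_N}.$$
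*After reducing $r_0$ if necessary, the following holds for $x\in K$ with $R(x)\le r_0$ and for every $y$:*
$$R_N+c|\bar x_N-y|^2+cR_N^{\beta}\,1\{R_N\ge B\sqrt\kappa\}\le R(y)+C|x-y|^2 .\tag{6.9}$$

*Proof.* We have $\bar x_{k+1}=\bar x_k-h_k\nabla R(\bar x_k)$, and the descent lemma for $L$ gives
$$R_k-R_{k+1}\ge\tfrac12h_k|\nabla R(\bar x_k)|^2.\tag{6.10}$$
Since $1\le\sum_{k<N}h_k\le2$, the length bound follows from the Cauchy–Schwarz inequality. The duration bound follows from the monotonicity of $R_k$.

Expand the square and use $\nabla^2R\succeq-\lambda I$ and (6.10). This gives
$$|\bar x_{k+1}-y|^2\le(1+\lambda h_k)|\bar x_k-y|^2-2h_k\{R_{k+1}-R(y)\}.$$
Divide by $\prod_{j\le k}(1+\lambda h_j)\in[1,e^{2\lambda}]$, sum over $k<l$, and use $R_{k+1}\ge R_l$. Whenever $l\le N$ and $\sum_{k<l}h_k\ge1/3$, we obtain
$$R_l+c|\bar x_l-y|^2\le R(y)+C|x-y|^2 .\tag{6.11}$$

Choose $l$ with $\sum_{k<l}h_k\in[1/3,2/3]$. If $R_N\ge B\sqrt\kappa$, then (6.5) applies along the block, and (6.10) gives $R_l\ge R_N+cR_N^\beta$. Averaging (6.11) at $l$ and at $N$ proves (6.9). ∎

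We now prove both theorems.

**Step 1: decomposition into blocks.** Fix a small $\epsilon>0$. Choose $t_0\ge1$ with $|X(t)-\check\theta|\le\epsilon$ for $t\ge t_0$, and round it up to a multiple of $\delta$. By Gronwall's and Doob's inequalities, $x(\cdot)\to X(\cdot)$ uniformly on $[0,t_0]$ in probability. So we may assume $|x(t_0)-\check\theta|\le2\epsilon$, and hence $R(x(t_0))\le C\epsilon$.

Put $t_{j+1}=t_j+\delta N(x(t_j))$. Let $y_0=x(t_0)$, and let $y_{j+1}$ be the endpoint of the block started at $x(t_j)$. Both $t_{j+1}$ and $y_{j+1}$ are known at time $t_j$. Set
$$e_j=x(t_j)-y_j,\qquad\rho_j=R(y_j).$$

By Lemma 6.3, with probability tending to one, the algorithm stays within $\kappa^{(1-\alpha)/2}$ of each of the first $\kappa^{-D-2}$ blocks. We work on this event. Since $R$ is bounded, these blocks extend beyond time $\kappa^{-D}$. For gradient descent the errors vanish on all blocks.

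We have $|e_j|^2\le\kappa^{1-\alpha}=o(\kappa^{\beta/2})$. Apply (6.9) with $y=y_j$. As long as the blocks start in $K$,
$$\rho_{j+1}\ge B\sqrt\kappa\quad\Longrightarrow\quad\rho_j-\rho_{j+1}\ge c|y_{j+1}-y_j|^2+c\rho_{j+1}^\beta .\tag{6.12}$$
So $\rho_j$ decreases until the first index $J$ with $\rho_J<B\sqrt\kappa$, and it stays below that level afterwards. Also $J\le C/\kappa$. By induction $R(x(t))\le C\epsilon$ throughout these blocks, which justifies each use of (6.9).

The individual steps of the algorithm are $o(1)$. If $g>0$ on $\partial K$ and $\epsilon$ is small, the algorithm therefore cannot cross $\partial K$. This proves part (iii) of both theorems.

**Step 2: the risk bound.** For $j+1<J$, (6.12) and Lemma 6.4 give
$$\rho_{j+1}^{-\beta}-\rho_j^{-\beta}\ge c/\rho_{j+1}\ge c(t_{j+1}-t_j).$$
Hence
$$\rho_j\le C(t_j-t_0)^{-1/\beta}+B\sqrt\kappa .\tag{6.13}$$

Times $t\le2t_0$ need no argument, because $g$ is bounded on $K$. For a deterministic $t>2t_0$ put
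$$\bar\rho=t^{-1/\beta}+\sqrt\kappa,\qquad t'=t-\frac1{4\bar\rho}\ge\frac{3t}4 .$$
Let $j$ satisfy $t_j\le t'<t_{j+1}$, and put $s=\min\{t_{j+1},t\}$. This block and the time $s$ are both identified at time $t_j$.

On $\{t<T_K\}$, the value of $R$ on this block at time $s$ is at most $C\bar\rho$. If $s=t_{j+1}$, this is (6.13). Otherwise the block contains $[t',t]$, and the claim follows from $\sum h_k\le2$ and monotonicity.

Lemma 6.3 and the Lipschitz property of $R$ now give $R(x(s))=O_P(\bar\rho)$. Gradient descent restarted at $x(s)$ and run until time $t$ has $\sum\delta R_k\le CR(x(s))/\bar\rho=O_P(1)$. A second application of Lemma 6.3, with $h$ large, gives $R(x(t))=O_P(\bar\rho)$.

Since $g\le2R^2$ and $2/\beta=1/(1-2\alpha)$, Theorem 4.1(i) follows. For gradient descent these bounds are deterministic given the sample, and they hold for all $t<T_K$. This proves Theorem 3.1(i).

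**Step 3: following the population flow.** For $j+1<J$ we claim that
$$|y_{j+1}-y_j|\le C(\rho_j^{2\alpha}-\rho_{j+1}^{2\alpha}).$$
If $\rho_{j+1}\ge\rho_j/2$, this follows from concavity, since (6.12) gives $\rho_j-\rho_{j+1}\ge c|y_{j+1}-y_j|\rho_{j+1}^{1-2\alpha}$. Otherwise use $|y_{j+1}-y_j|\le C\sqrt{\rho_j}\le C\rho_j^{2\alpha}$. The step from $J-1$ to $J$ is at most $C\sqrt\epsilon$ by (6.9). Thus $|y_j-\check\theta|\le C\epsilon^{2\alpha}$ for $j\le J$.

Consider the next $N_1=\lceil\epsilon/\sqrt\kappa\rceil$ blocks. In this step all sums run over $J\le j<J+N_1$. Whether an index $j\ge1$ lies in this range is known at time $t_{j-1}$. So Lemma 6.3 and Markov's inequality give
$$\sum|e_j|^2\le N_1\kappa/\epsilon\le2\sqrt\kappa$$
with probability at least $1-C\epsilon-o(1)$. Summing (6.9) and using the Cauchy–Schwarz inequality,
$$\sum|y_{j+1}-y_j|^2\le C\sqrt\kappa,\qquad\sum|y_{j+1}-y_j|\le C\sqrt\epsilon .$$
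Within a block the algorithm moves by at most $C\sqrt\epsilon$. These bounds hold for the partial sums up to a first exit from $K$. For small $\epsilon$ they therefore exclude such an exit.

Finally, $\sum R(x(t_j))\le\sum(\rho_j+C|e_j|)\le CN_1\sqrt{\kappa/\epsilon}$. By Lemma 6.4 these blocks last at least
$$\sum\frac1{2R(x(t_j))}\ge\frac{N_1^2}{2\sum R(x(t_j))}\ge\frac{c\,\epsilon^{3/2}}{\kappa}.$$
Hence, with probability at least $1-C\epsilon-o(1)$,
$$\sup_{t\le c\epsilon^{3/2}/\kappa}|x(t)-X(t)|\le C\epsilon^{2\alpha}.$$
The constants do not depend on $\epsilon$. This proves part (ii) of both theorems. ∎

### 6.3 Proof of Theorem 3.2

For $n^{1-2\alpha}\le t<T_K$, Step 2 above and (6.1) give $g(x(t))+|L(x(t))|\le C/n$. By (6.2), at these times
$$|g+L|\le Cn^{-\alpha}|\nabla L|+Cn^{-1-\alpha}.\tag{6.14}$$
So every such $t\in E_n$ has $|\nabla L(x(t))|\ge c\epsilon n^{\alpha-1}$.

Since $L\ge-C/n$, the descent lemma bounds the sum of $\delta|\nabla L(x_k)|^2$ over these times by $C/n$. Therefore
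$$|E_n|\le n^{1-2\alpha}+C\epsilon^{-2}n^{1-2\alpha}.$$

The second assertion follows because $L(x(t))$ is nonincreasing. If $T_K=\infty$, every limit point is a critical point of $L$ with $g\le C/n$. It satisfies (6.14), and its training loss is at most $L(x(s))$ for every $s$. This gives the last assertion. ∎

### 6.4 Proof of Theorem 4.2

By Skorokhod's representation we may assume $\mathbb G_n\to\mathbb G$ almost surely in $C^\infty(\Theta)$. We attach the iterates through their conditional law given $\mathbb G_n$. Put $Z_n=\nabla\mathbb G_n$ and $\chi_n=Z_n'H^+Z_n$.

By exhausting $M$, it suffices to work on the event that $Y[0,S]$ lies in a fixed compact set $M'\subset M$. Let $M''\subset M$ be a compact neighborhood of $M'$. Let $\mathcal T$ be the tube of points $x=y+z$ with $y\in M''$, $z$ normal to $M$ at $y$, and $|z|\le r_1$, where $r_1$ is small. Choose $K\supset\mathcal T$. Functions on the tube are extended to $\mathbb R^p$ with bounded derivatives.

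Let $\hat\sigma^2$ be the empirical gradient covariance. By the uniform law of large numbers, we may also condition on $\sup_K|\hat\sigma^2-\sigma^2|\le\epsilon_n$. Here $\epsilon_n\to0$ is deterministic, and $\epsilon_n\ge\delta+n^{-1/2}$.

Each $\ell_i$ vanishes on $M$. So at points of $M$ the vector $Z_n$ and the ranges of $\hat\sigma^2$ and $\sigma^2$ are normal to $M$.

For $x=y+z\in\mathcal T$ put
$$\omega=H^+Z_n,\qquad v=z+n^{-1/2}\omega,\qquad\mu=|v|+\sqrt\kappa .$$
Coefficients are evaluated at $y=\Pi(x)$. Then $v$ is a smooth function of $x$, it is normal to $M$ at $y$, and
$$|z|\le C\mu,\qquad Dv=I-P+O(\mu),\qquad\nabla L(x)=Hv+O(\mu^2).\tag{6.15}$$
One step $\Delta$ from $x$ satisfies $E|\Delta|^j\le C\{\delta^j\mu^j+(\delta\eta)^{j/2}\}$ for $j=2,3,4$.

**Step 1: moments.** Start the analysis at time $t_0=\kappa^{\alpha-1}$. By Theorem 4.1, claim (i) holds on $[0,t_0]$, $x(t_0)\to\check\theta$ in probability, and $v=O_P(\sqrt\kappa)$ at time $t_0$. Condition on $|v|\le C\sqrt\kappa$ at that time. Stop at the first exit from $\mathcal T$ or at time $S/\kappa$, whichever comes first.

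By (6.15), the next value $v^+$ of $v$ satisfies $Ev^+=v-\delta Hv+O(\delta\mu^2)$. Also $v'Hv\ge c|v|^2$. Expanding the fourth power gives, for $r_1$ small,
$$E|v^+|^4\le(1-c\delta)|v|^4+C\delta\kappa^2 .$$
Hence the fourth moment of $v_k$, on the event that the process has not stopped, is $O(\kappa^2)$. Summing up to the stopping time,
$$E\sum_k\delta\mu_k^j\le C\kappa^{j/2-1},\qquad j=2,3,4 .\tag{6.16}$$

The stopped process $|v_k|^4+C\kappa^2(S/\kappa+1-k\delta)$ is a nonnegative supermartingale. So $\max_k|v_k|\to0$ in probability. By (6.16) the largest step also tends to zero in probability. Thus, with probability tending to one, the process can leave $\mathcal T$ only when $y$ leaves $M''$.

**Step 2: the drift.** Call a term *negligible* if it is $O(\mu^3+\epsilon_n\mu^2)$. By (6.16), the time integral of such a term tends to zero in probability.

For $F$ with bounded derivatives up to order three, put $\mathcal AF(x)=\delta^{-1}E[F(x+\Delta)-F(x)]$. We have $E\Delta\Delta'=\delta^2\nabla L\nabla L'+\delta\eta\hat\sigma^2(x)$. Taylor's formula then gives
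$$\mathcal AF=-\nabla F\cdot\nabla L+\frac\eta2\operatorname{tr}\{\nabla^2F(x)\,\sigma^2(y)\}+\text{negligible}.\tag{6.17}$$

The map $\Pi$ is constant on normal spaces, so $D^2\Pi(y)$ vanishes on pairs of normal vectors. Hence the trace term in (6.17) is negligible for $F=\Pi$, and
$$D\Pi(x)\nabla L(x)=P\Big\{\tfrac12\nabla^3g[z,z]+n^{-1/2}(\nabla Z_n)z\Big\}+O(\mu^3).$$
On $M$ we have $\chi_n=\max_{w\in\mathbb R^p}(2w'Z_n-w'Hw)$, with the maximum attained at $\omega$. Therefore
$$\nabla_M\chi_n=P\{2(\nabla Z_n)\omega-\nabla^3g[\omega,\omega]\}.$$
Substitute $z=v-n^{-1/2}\omega$. The $i$-th coordinate of $\Pi$ satisfies
$$\mathcal A\Pi_i=\frac1{2n}(\nabla_M\chi_n)_i-n^{-1/2}\gamma(y)'v-v'\Psi(y)v+\text{negligible}.$$
Here $\gamma$ is bounded in $C^3$, and $\Psi$ is the symmetric matrix with $v'\Psi v=\frac12(P\nabla^3g[v,v])_i$.

Let $\Phi(y)$ solve $H\Phi+\Phi H=(I-P)\Psi(I-P)$ with $P\Phi=\Phi P=0$. Then $\operatorname{tr}(\Phi\sigma^2)=\operatorname{tr}(\Psi\Gamma)$. By (6.15) and (6.17),
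$$\mathcal A(\gamma'H^+v)=-\gamma'v+O(\mu^2),\qquad\mathcal A(v'\Phi v)=-v'\Psi v+\eta\operatorname{tr}(\Psi\Gamma)+\text{negligible}.$$
So the function $F_i=\Pi_i-n^{-1/2}\gamma'H^+v-v'\Phi v$ satisfies
$$\mathcal AF_i=\frac1{2n}(\nabla_M\chi_n)_i-\frac\eta2(P\nabla^3g[\Gamma])_i+\text{negligible}.$$

Since $P\hat\sigma^2(y)=0$, the conditional variance of one increment of $F_i$ is $O(\delta\mu^3)$. By (6.16) and Doob's inequality, the martingale part of $F_i(x_k)$ tends to zero uniformly in probability. The same is true of $F_i-\Pi_i=O(\mu^2)$.

Writing $y(t)=\Pi(x(t))$, we conclude that, uniformly up to the stopping time,
$$y(t)=\check\theta+\int_{t_0}^t\Big\{\frac1{2n}\nabla_M\chi_n-\frac\eta2P\nabla^3g[\Gamma]\Big\}(y(t'))\,dt'+o_P(1).$$
The vector field in braces, divided by $\kappa$, converges in $C^1$ on $M''$ to the field in (4.1). Gronwall's inequality shows that $y(t)-Y(\kappa t)\to0$ uniformly in probability. In particular the tube is not left early. This proves (i).

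**Step 3: the normal fluctuation.** Fix $T>0$ and condition at time $t_n-T$. Let $y_1$ be the value of $y$ at that time. Put $H_1=H(y_1)$ and $d_k=x_k-y_1+n^{-1/2}\omega(y_1)$.

Initially $d_k$ equals $v_k$, which is normal and $O_P(\sqrt\kappa)$. Over the remaining time $T$,
$$d_{k+1}=(I-\delta H_1)d_k-\delta\zeta_k+O\{\delta(|d_k|^2+1/n)\},$$
and $\max_k|d_k|=O_P(\sqrt\kappa)$ by Gronwall's and Doob's inequalities.

Solve this recursion and divide by $\sqrt\kappa$. The error terms contribute $o_P(1)$, and the initial value contributes $e^{-cT}O_P(1)$. The noise terms form a martingale array with conditional covariance
$$b\int_0^Te^{-H_1u}\sigma^2(y_1)e^{-H_1u}\,du+o_P(1).$$
The sum of their fourth moments is $O(\delta)$, so the martingale central limit theorem applies.

At time $t_n$ we have $v=(I-P)d+O_P(\kappa)$. Let $n\to\infty$ and then $T\to\infty$. The conditional limit law of $v/\sqrt\kappa$ is $N(0,b\,\Gamma(Y(s)))$. Since $z=v-n^{-1/2}\omega$ and $(n\kappa)^{-1}\to a$, claim (ii) follows.

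**Step 4: the last stage.** For a gradient descent step in $\mathcal T$, (6.15) holds with $\mu=|v|+n^{-1/2}$. It gives
$$|v^+|\le(1-c\delta)|v|+C\delta/n,\qquad|y^+-y|\le C\delta(|v|^2+1/n).$$
After time $\log^2n$ we therefore have $|v|=O(1/n)$, and $y$ has moved by $o_P(1)$. Substitute $z=-n^{-1/2}\omega+O(1/n)$ into
$$g=\tfrac12z'Hz+O(|z|^3),\qquad L=g+n^{-1/2}Z_n'z+O(n^{-1/2}|z|^2).$$
This proves (iii). The same expansions, together with $\operatorname{tr}(H\Gamma)=\frac12\operatorname{tr}\sigma^2$, give (4.2). ∎

### 6.5 Proof of Corollary 4.1

If $\sigma^2=H$, then $\Gamma=\frac12(I-P)$. By (6.4) applied to $g$, and polarization, $\nabla^3g$ vanishes on triples of tangent vectors. Hence $P\nabla^3g[\Gamma]=\frac12\nabla_M\operatorname{tr}H$, which gives (4.3). The limit of the risk is Theorem 4.2(iii).

Near any point of $M$, choose a smooth orthonormal basis $f_1(\theta),\dots,f_r(\theta)$ of the span of the scores. Then $\chi=\sum_i\mathbb W(f_i)^2$ for an isonormal Gaussian process $\mathbb W$ on $L^2(Q)$. In particular $\chi(\theta)\sim\chi^2_r$ at every fixed $\theta\in M$.

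(a) The function $\chi$ is nondecreasing along its own gradient ascent flow. It is strictly increasing unless $\nabla_M\chi(\check\theta)=0$. The matrix $\langle\partial_ef_i,f_j\rangle$ is antisymmetric, so
$$\partial_e\chi=2\sum_i\mathbb W(f_i)\,\mathbb W\{(\partial_ef_i)^\perp\},$$
where $\perp$ denotes the component orthogonal to the scores. Under the stated condition some $(\partial_ef_i)^\perp$ is nonzero. The two groups of Gaussian factors are independent, and the first is standard normal. Hence $\partial_e\chi(\check\theta)\ne0$ almost surely.

(b) Fix a realization of $\chi$ and use the time variable $\tau s$. On compact sets, the vector field is then $-\frac14\nabla_M\operatorname{tr}H+O(1/\tau)$.

Take an arbitrarily small neighborhood of $\theta_\flat$ that is a component of a sublevel set of $\operatorname{tr}H$. The unperturbed flow is in its interior at some finite time $u_0$. For large $\tau$ the perturbed flow is also there at time $u_0$, by continuous dependence. It never leaves, because its vector field points inward on the boundary. Since $\tau s_0>u_0$ for large $\tau$, the claim follows from the continuity of $\chi$. ∎
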